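\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\opt}{\mathrm{opt}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\problem}[3]{\par\medskip\noindent\textsc{#1}\par\noindent
\begin{tabularx}{\linewidth}{|lX}\textbf{Given:}&#2\\ \textbf{Task:}&#3\end{tabularx}\par\medskip}

\title{Recoverable Robustness with Commitment\\ under Repeated Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In recoverable robust optimization with commitment, introduced by Hommelsheim, Megow, Muluk and Peis, a solution may be augmented after a failure, but its surviving elements must be kept. We study this requirement for an arbitrary sequence of permanent failures, in which every replacement becomes a commitment itself. For matroids, an optimal solution can be maintained throughout. We show that a polylogarithmic loss suffices far beyond matroids. Our policies are randomized, and their guarantees hold in expectation, at every time, against an oblivious adversary.

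The main result concerns minimization problems with upward-closed feasible sets. Suppose that such a problem on $n$ elements is $\alpha$-approximated, for all weights, by a circuit of size $s$ whose gates compute minimum-weight matroid bases. These circuits include all $(\min,+)$ dynamic programs. Then there is an $O(\alpha\log s\log^2(\alpha n))$-competitive policy. A single repair may add many elements, but the bound holds even for the total weight of all elements ever added. This gives ratio $O(\log^3 n)$ for shortest paths and undirected Steiner trees and $O(\log^5 n)$ for undirected Steiner forests, whereas general upward-closed problems require $\Omega(n^{1/4})$.

For every downward-closed maximization problem with an exact optimization oracle, we give an $O(\log^2 n)$-competitive policy whose number of replacements never exceeds the number of failures. This ratio is optimal.
\end{abstract}

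\section{Introduction}

Recoverable robust optimization~\cite{LLMS} asks for solutions that can be repaired after a disruption. In many applications a repair cannot undo earlier decisions, because a reservation has been confirmed or a link has been leased. Hommelsheim, Megow, Muluk and Peis~\cite{HMMP} captured this by \emph{commitment}. In their model one selects a solution, an adversary deletes up to $k$ elements, and one may then add up to $\ell$ elements. No surviving element may be dropped.

Their central positive result says that commitment is free for matroids when $k\le\ell$. Its proof shows more: a maximum-weight basis can be kept optimal through any number of successive deletions, with at most one addition per deletion. They also show that no other downward-closed system has a robustly optimal nominal optimum for all weights, and their algorithms for non-matroids handle a single deletion. They conclude by asking about many deletions, about NP-hard nominal problems, and about problems that are not downward-closed, where a failure destroys feasibility.

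We address these three directions through one question. \emph{For which problems can a good solution be maintained through an entire sequence of failures without ever breaking a commitment?}

\paragraph{Commitment under Repeated Failures.}
An instance consists of a ground set $E$ with $n\ge2$ elements, a family $\cF\subseteq 2^E$, and weights $w\colon E\to\mathbb{R}_+$. A \emph{failure sequence} $E=E_0\supseteq E_1\supseteq\cdots$ is revealed one set at a time. After seeing $E_t$, a \emph{policy} chooses $S_t\in\cF$ with $S_t\subseteq E_t$. For $t\geq 1$ it must respect the commitment
\[
S_{t-1}\cap E_t\subseteq S_t .
\]
We consider two kinds of problems.
\begin{itemize}
\item If $\cF$ is \emph{upward-closed}, let $\opt_t$ be the minimum weight of a feasible subset of $E_t$; we assume that one exists. A policy is \emph{$c$-competitive} if $\Ex[w(S_t)]\le c\cdot\opt_t$.
\item If $\cF$ is \emph{downward-closed}, let $\opt_t$ be the maximum weight of a feasible subset of $E_t$. A policy is \emph{$c$-competitive} if $\Ex[w(S_t)]\ge \opt_t/c$.
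\end{itemize}
These inequalities must hold for every failure sequence and every $t$. The adversary is thus \emph{oblivious}: the failures do not depend on the policy's random choices. The benchmark $\opt_t$ is bound by no commitment.

We call a policy \emph{one-for-one} if always $\sum_{j=1}^t|S_j\setminus S_{j-1}|\le|E\setminus E_t|$. This is the analogue of $\ell=k$. We impose it only where stated. In an upward-closed problem one failure can make a long path useless, and there we bound the total weight of the additions instead.

As an example, suppose that two sites are joined by $N$ disjoint routes. Each route consists of a leased link of weight $1$ and a free link of weight $0$, and only free links fail. A deterministic policy can be forced to lease all $N$ links, although one suffices at any time. A policy that always uses the first surviving route in a random order leases $O(\log N)$ links in expectation. In a general network, however, there are exponentially many routes, and the logarithm of their number can be linear in $n$. A good policy must usually repair its route locally and still recognize when to abandon it.

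\paragraph{Matroid Programs.}
Our main result applies to problems that can be solved by combining dynamic programming with the greedy algorithm. A \emph{matroid program} is a circuit whose inputs are the element weights. Each gate carries a matroid on its arguments and returns the minimum weight of a basis. A uniform matroid of rank one computes a minimum, and a free matroid computes a sum. Hence every dynamic program that uses only these two operations, and whose recursion does not depend on the weights, is a matroid program. So is the computation of a minimum spanning tree on shortest-path distances.

\subsection{Our Contribution}

Table~\ref{tab:results} lists our results. Randomization is necessary, since deterministic policies have ratio $\Omega(n)$ already for shortest paths and for bipartite stable sets.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|cc}
\toprule
& upper bound & lower bound\\
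\midrule
upward-closed, $\alpha$-approximate program of size $s$ & $O(\alpha\log s\log^2(\alpha n))$ & $\Omega(\log s/\log n)$\\
shortest path, undirected Steiner tree & $O(\log^3 n)$ & $\Omega(\log n)$\\
undirected Steiner forest & $O(\log^5 n)$ & $\Omega(\log n)$\\
arbitrary upward-closed & & $\Omega(n^{1/4})$\\
\midrule
downward-closed, $\alpha$-approximation oracle & $O(\alpha\log^2 n)$ & $\Omega(\log^2 n)$\\
the same, one-for-one & $O(\alpha^2\log^2 n)$ & $\Omega(\log^2 n)$\\
\bottomrule
\end{tabular}
\caption{Competitive ratios against an oblivious adversary. The lower bounds are for the worst instance in each class, and hold for $\alpha=1$ and unlimited computation. The first one covers sizes up to $\log s=\Theta(n^{1/4}\log n)$.}
\label{tab:results}
\end{table}

\paragraph{Upward-Closed Problems.}
Theorem~\ref{thm:main} turns any $\alpha$-approximate matroid program of polynomial size, of any depth and with any matroids, into a policy that loses only a further polylogarithmic factor. The loss depends neither on the number of failures nor on the range of the weights. The policy maintains a $(1+\eps)\alpha$-approximate working solution, and the bound applies to the total weight of all changes to it. For instance, in a directed graph with unit weights, one can keep a $(1+\eps)$-approximate shortest walk through all failures with $O(\eps^{-1}D\log^3(n/\eps))$ expected arc additions \emph{in total}, where $D$ is the final distance.

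The algorithm reduces the depth of the program, multiplies each wire by an independent random factor close to one, and then follows the optimum of the perturbed program. The matroid property behind the result of~\cite{HMMP} ensures that a gate drops an argument only when that argument becomes more expensive. We use this to charge all changes to the growth of the perturbed optimum.

\paragraph{Paths and Steiner Problems.}
Shortest paths, Steiner trees and Steiner forests have exact or approximate programs of polynomial size. This gives polynomial-time policies for them (Theorem~\ref{thm:network}). We are not aware of an earlier polylogarithmic bound for these problems under edge failures.

\paragraph{Lower Bounds.}
Some assumption on an upward-closed problem is needed, and the dependence on $\log s$ is optimal up to factors polylogarithmic in $n$ (Theorem~\ref{thm:codes}). Our bound on the total change in a program of given depth is optimal up to a constant factor (Theorem~\ref{thm:tight}).

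\paragraph{Downward-Closed Problems.}
Here no structure is needed. Given an exact algorithm for the nominal problem, we obtain a one-for-one $O(\log^2n)$-competitive policy (Theorem~\ref{thm:packing}). This covers matchings, interval scheduling and bipartite stable sets, the non-matroid problems of~\cite{HMMP}. The ratio is optimal already for stable sets in complete multipartite graphs (Theorem~\ref{thm:packing-lower}).

\subsection{Further Related Work}

The two-stage model of~\cite{HMMP} has been studied for submodular objectives under a cardinality constraint~\cite{MRV}. Bulk-robust optimization~\cite{ASZ} treats upward-closed problems, but buys all protection in advance for a given list of scenarios.

Fractional versions of our upward-closed problems fall under online covering~\cite{AAABN}; the difficulty is to maintain an integral solution. Polylogarithmic guarantees on the total change are known for matroid bases~\cite{GTW} and for set cover, load balancing, approximate bipartite matching and spanning trees~\cite{BBLS}. These results allow more general updates than ours, and they use problem-specific rounding. Work on Steiner problems with recourse~\cite{GK,LMST} lets the terminals change in a fixed network.

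Closest in technique is the work on Lipschitz continuous algorithms. Kumabe and Yoshida~\cite{KY} stabilize the greedy algorithm by multiplicative noise and shortest paths by recursively chosen random midpoints. Gima, Kumabe and Yoshida~\cite{GKY} use randomized minima in dynamic programs on shallow tree decompositions. Their theorems bound the change of the solution by the total change of \emph{all} weights. This does not suffice here, because that quantity grows with every failure. We need a bound in terms of the optimum alone.

Following a perturbed optimum is a classical idea in online learning~\cite{KV}, and losses that add up over the levels of a hierarchy appear in algorithms for metrical task systems~\cite{BBBT}. Our depth reduction extends that of Valiant, Skyum, Berkowitz and Rackoff~\cite{VSBR} to matroid gates. For $(\min,+)$ circuits as a model of dynamic programming, see~\cite{Jukna}. We also adapt the greedy Steiner forest analysis of~\cite{AAB}, the lower-bound technique of Bubeck, Coester and Rabani~\cite{BCR}, and the congestion balancing of Bernstein, Probst Gutenberg and Saranurak~\cite{BPS}.

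\section{Preliminaries}

Running times count an arithmetic operation on reals, a draw of a random real, and an oracle call as one step each. Matroids are given by independence oracles.

Given nonnegative keys $\kappa$ on the elements of a matroid, the greedy algorithm finds a minimum-weight basis. We break ties by a fixed order. An element is chosen exactly if the preceding elements do not span it. This gives the following form of the commitment property of matroids.

\begin{observation}\label{obs:threshold}
For an element $a$, let $\theta$ be the least $z\ge0$ such that $\{b\ne a\mid \kappa_b\le z\}$ spans $a$, with $\theta=\infty$ if there is none. The greedy basis contains $a$ if $\kappa_a<\theta$ and omits $a$ if $\kappa_a>\theta$. The threshold $\theta$ does not depend on $\kappa_a$ and does not decrease when other keys increase.
\end{observation}

A \emph{matroid program} over $E$ is an acyclic directed multigraph with a root node. Its arcs are called \emph{wires}, and $c(a)$ denotes the head of wire $a$. Each node is an input or a gate. An \emph{input} has no outgoing wires and is labeled by an element of $E$. A \emph{gate} $g$ carries a matroid $M_g$ on its outgoing wires. A gate without wires represents the constant $0$. The \emph{size} $s\geq2$ is the number of nodes and wires.

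A \emph{route} is a directed path starting at the root, viewed as a sequence of wires. A \emph{leaf} is a route that ends in an input. For a leaf $o$ and a vector $y\in\mathbb{R}_+^E$, we write $y(o)$ for the weight of the label of that input. The \emph{depth} $h$ is the maximum length of a route, and $L$ denotes the number of leaves. Note that $L$ may be exponential in $s$.

A \emph{derivation} is a nonempty prefix-closed set $D$ of routes with the following property: whenever $o\in D$ ends in a gate $g$, the wires $a$ with $oa\in D$ form a basis of $M_g$. We view $D$ as a tree. Let $\Lambda(D)$ be its set of leaves, let $E(D)$ be the set of their labels, and let $y(D)=\sum_{o\in\Lambda(D)}y(o)$. A derivation \emph{of a node} $g$ is defined in the same way with $g$ as the root.

A program is \emph{$\alpha$-approximate} for an upward-closed family $\cF$, where $\alpha\geq1$, if
\begin{itemize}
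\item[(a)] $E(D)\in\cF$ for every derivation $D$, and
\item[(b)] for every $y\in\mathbb{R}_+^E$, some derivation $D$ satisfies $y(D)\le\alpha\min_{X\in\cF}y(X)$.
\end{itemize}

\section{Upward-Closed Problems}\label{sec:up}

In this section we consider the following problem.

\problem{Covering with Commitment}{An upward-closed family $\cF\subseteq2^E$, weights $w$, and an $\alpha$-approximate matroid program of size $s$ for $\cF$.}{Maintain a feasible set of small weight under a failure sequence, keeping every selected element until it fails.}

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1]$, a randomized online algorithm maintains feasible sets $P_t\subseteq E_t$ such that always $w(P_t)\le(1+\eps)\alpha\cdot\opt_t$ and, for every fixed failure sequence and every $T$,
\[
\Ex\Big[w(P_0)+\sum_{t=1}^Tw(P_t\setminus P_{t-1})\Big]\le O\Big(\frac{\alpha}{\eps}\log s\,\log^2\frac{\alpha n}{\eps}\Big)\cdot\opt_T .
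\]
Each step takes time polynomial in $s$, $n$ and $\log(\alpha/\eps)$. In particular, \textsc{Covering with Commitment} has an $O(\alpha\log s\log^2(\alpha n))$-competitive policy.
\end{theorem}

The last statement follows by taking $\eps=1$ and $S_t=E_t\cap(P_0\cup\dots\cup P_t)$. This set respects the commitment, and it is feasible because it contains $P_t$.

\subsection{Algorithm Outline and Proof Roadmap}

We maintain a derivation. Call $D$ \emph{alive} at time $t$ if $E(D)\subseteq E_t$, and let $\val_t$ be the minimum of $w(D)$ over the derivations alive at time $t$. The \emph{recourse} of a sequence $D_0,\dots,D_T$ is
\[
\sum_{t=0}^T\ \sum_{o\in\Lambda(D_t)\setminus\Lambda(D_{t-1})}w(o),\qquad\text{where }\Lambda(D_{-1})=\emptyset .
\]
The first step bounds the recourse in terms of the depth. Here we allow $E_0\neq E$.

\begin{theorem}\label{thm:shallow}
Consider a matroid program with depth $h\geq1$ and $L\geq1$ leaves, and let $\eps\in(0,1]$. As long as an alive derivation exists, a randomized online algorithm maintains an alive derivation $D_t$ with $w(D_t)\le(1+\eps)\val_t$. For every fixed failure sequence, its expected recourse up to time $T$ is
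\[
O\big(\eps^{-1}h(h+\log L)\big)\cdot\val_T .
\]
Each set $E(D_t)$ is computed in polynomial time.
\end{theorem}

The second step makes any program shallow. It uses an extra element $\ast$ of weight zero, which is treated as failed from the start.

\begin{lemma}\label{lem:depth}
Given a matroid program $\cP$ of size $s$ and an integer $K\ge2$, one can construct in time polynomial in $s$ and $\log K$ a matroid program $\cP'$ over $E\cup\{\ast\}$, with depth $O(\log K)$ and $O(s)$ wires per gate, such that the following hold.
\begin{enumerate}
\item Every derivation of $\cP'$ that avoids $\ast$ has the same multiset of labels as a derivation of $\cP$.
\item Every derivation of $\cP$ with at most $K$ leaves has the same multiset of labels as a derivation of $\cP'$.
\end{enumerate}
\end{lemma}

We prove these two statements in the next two subsections and then combine them.

\subsection{The Algorithm for Shallow Programs}

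Set
\[
p=\frac{2\ln\big(2^hL(L+1)\big)}{\ln(1+\eps)}=O\Big(\frac{h+\log L}{\eps}\Big).
\]
For each wire $a$, draw once and independently a multiplier $\rho_a\in(0,1]$ with density $px^{p-1}$. For a route $o$, let $\pi(o)$ be the product of the multipliers on it. The \emph{perturbed cost} of a derivation $D$ under $y\in\mathbb{R}_+^E$ is
\[
\langle y,D\rangle=\sum_{o\in\Lambda(D)}\pi(o)\,y(o).
\]
It is minimized bottom-up. For an input, let $v_y$ be the $y$-weight of its label. For a gate $g$, let $B_y(g)$ be the greedy basis of $M_g$ for the keys $\rho_av_y(c(a))$, and let $v_y(g)$ be the sum of its keys. By induction, $v_y(g)$ is the minimum perturbed cost of a derivation of $g$. In particular, it is nondecreasing in $y$.

Let $D_y$ be the derivation that uses $B_y(g)$ at every occurrence of every gate $g$. It attains the minimum perturbed cost, which we denote by $\Phi(y)$. Finally, let
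\[
d(D,D')=\sum_{o\in\Lambda(D)\setminus\Lambda(D')}\pi(o)\,w(o)
\]
be the perturbed weight removed when passing from $D$ to $D'$. The function $d$ satisfies the triangle inequality.

The key lemma charges the removed weight only to increases on the \emph{current} derivation.

\begin{lemma}\label{lem:step}
For fixed vectors $w\le y\le y'$, we have $\Ex[d(D_y,D_{y'})]\le(p+1)h\cdot\Ex[\langle y'-y,D_y\rangle]$.
\end{lemma}

\begin{proof}
Call a wire $a$ of a gate $g$ \emph{dropped} if $a\in B_y(g)\setminus B_{y'}(g)$. Put $u_a=v_y(c(a))$ and $u'_a=v_{y'}(c(a))$. Let $\mu_a$ be the sum of $\pi(o)$ over the routes $o\in D_y$ whose last wire is $a$. A route uses $a$ at most once, so the leaves of $D_y$ that use $a$ contribute exactly $\mu_au_a$ to $\langle y,D_y\rangle$. Every leaf of $D_y$ outside $D_{y'}$ uses a dropped wire. Since $w\le y$, we get
\begin{equation}\label{eq:dropped}
d(D_y,D_{y'})\le\sum_a\mathbf{1}[a\text{ dropped}]\,\mu_au_a .
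\end{equation}
We claim that every wire $a$ satisfies
\begin{equation}\label{eq:wire}
\Ex\big[\mathbf{1}[a\text{ dropped}]\,\mu_au_a\big]\le(p+1)\,\Ex\big[\mu_a(u_a'-u_a)\big].
\end{equation}

Let $g$ be the tail of $a$, and fix all multipliers except $x=\rho_a$. By acyclicity, the values and bases at all nodes strictly below $g$ do not depend on $x$. In particular, neither do $u_a$, $u'_a$, and the keys of the other wires of $g$. If $u_a=0$, the conditional version of~\eqref{eq:wire} is trivial, so assume $u_a>0$.

Write $\mu_a=x\,m(x)$. We first show that $m$ is nonincreasing. Consider the derivations that follow the bases $B_y$ below every use of $a$. This family does not depend on $x$, and it contains $D_y$ for every $x$. A member $D$ has perturbed cost $A_D+x\,u_am_D$, where $A_D$ and $m_D$ do not depend on $x$, and $m(x)=m_{D_y}$. Thus $u_am(x)$ is the slope of a function that is smallest at $x$ in a fixed finite family of affine functions. Such slopes are nonincreasing in $x$.

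Let $\theta\le\theta'$ be the thresholds of $a$ under $y$ and $y'$ from Observation~\ref{obs:threshold}. If $a$ is dropped, then $xu_a\le\theta\le\theta'\le xu'_a$. With $\beta=\min\{1,\theta/u_a\}$ and $\gamma=u_a/u_a'\leq 1$, this implies $x\in[\gamma\beta,\beta]$. Because $m$ is nonincreasing,
\[
\int_0^{\gamma\beta}x^pm(x)\,dx=\gamma^{p+1}\int_0^\beta x^pm(\gamma x)\,dx\ge\gamma^{p+1}\int_0^\beta x^pm(x)\,dx .
\]
Taking expectations over $x$ alone, we obtain
\[
\Ex_x\big[\mathbf{1}[a\text{ dropped}]\,\mu_a\big]\le p\int_{\gamma\beta}^\beta x^pm(x)\,dx\le(1-\gamma^{p+1})\,\Ex_x[\mu_a].
\]
Moreover, $(1-\gamma^{p+1})u_a\le(p+1)(1-\gamma)u'_a=(p+1)(u'_a-u_a)$. Averaging over the other multipliers proves~\eqref{eq:wire}.

The optimal derivation of $c(a)$ under $y$ is also available under $y'$. Hence $\mu_a(u'_a-u_a)$ is at most the contribution to $\langle y'-y,D_y\rangle$ of the leaves that use $a$. Each leaf uses at most $h$ wires, so
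\[
\sum_a\mu_a(u'_a-u_a)\le h\,\langle y'-y,D_y\rangle .
\]
Together with~\eqref{eq:dropped} and~\eqref{eq:wire}, this proves the lemma.
\end{proof}

A failure will be a very large increase of a weight, for which Lemma~\ref{lem:step} alone is too weak. We therefore split the increase into small steps. This is done only in the analysis, since $D_y$ does not depend on how $y$ was reached.

\begin{lemma}\label{lem:telescope}
For fixed vectors $w\le y\le y'$, we have $\Ex[d(D_y,D_{y'})]\le(p+1)h\cdot\Ex[\Phi(y')-\Phi(y)]$.
\end{lemma}

\begin{proof}
For an integer $J\geq1$, let $\Delta=(y'-y)/J$ and $z_j=y+j\Delta$. The triangle inequality and Lemma~\ref{lem:step} give
\[
\Ex[d(D_y,D_{y'})]\le(p+1)h\sum_{j=0}^{J-1}\Ex[\langle\Delta,D_{z_j}\rangle].
\]
For $j\ge1$ we have $\langle\Delta,D_{z_j}\rangle=\Phi(z_j)-\langle z_{j-1},D_{z_j}\rangle\le\Phi(z_j)-\Phi(z_{j-1})$. These terms sum to at most $\Phi(y')-\Phi(y)$. The term for $j=0$ is at most $L\|y'-y\|_\infty/J$, which tends to zero as $J\to\infty$.
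\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shallow}]
Let $W=1+2L\max_ew(e)$. Define $y_t(e)=w(e)$ for $e\in E_t$ and $y_t(e)=W$ otherwise. Then $w\le y_0\le y_1\le\cdots$. Since all multipliers are at most $1$, we have $\Phi(y_t)\le\val_t<W/2$.

Call the multipliers \emph{good} if $\pi(o)\ge1/(1+\eps)$ for every leaf $o$ of the program. This can be tested bottom-up. Since $\Ex[\rho_a^{-p/2}]=2$, Markov's inequality and a union bound show that the multipliers fail to be good with probability at most
\[
L\,2^h(1+\eps)^{-p/2}=\frac1{L+1}.
\]
In that case the algorithm keeps an optimal alive derivation of the unperturbed program and recomputes it only when one of its leaves fails. This happens at most $L$ times, so the recourse is at most $(L+1)\val_T$. This case contributes at most $\val_T$ to the expectation.

If the multipliers are good, the algorithm uses $D_t=D_{y_t}$. A leaf with a failed label would contribute at least $W/2$ to $\Phi(y_t)$. Hence $D_t$ is alive, and $w(D_t)\le(1+\eps)\Phi(y_t)\le(1+\eps)\val_t$.

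For arbitrary multipliers, the total perturbed weight of the leaves added in the sequence $D_{y_0},\dots,D_{y_T}$ equals the final perturbed weight plus the perturbed weight removed, that is,
\[
\langle w,D_{y_T}\rangle+\sum_{t=1}^Td(D_{y_{t-1}},D_{y_t}).
\]
By Lemma~\ref{lem:telescope}, this nonnegative quantity has expectation at most $(1+(p+1)h)\val_T$. For good multipliers, the recourse is at most $1+\eps$ times this quantity. The claimed bound follows.

The algorithm stores a derivation as one basis per gate and finds $E(D_t)$ by a graph search.
\end{proof}

\subsection{Generalization to Arbitrary Depth}

As in~\cite{VSBR}, we split derivations into balanced parts. Matroid gates are compatible with this, because forcing a wire into a basis leaves a contracted matroid.

\begin{proof}[Proof of Lemma~\ref{lem:depth}]
A \emph{piece of type $(g,\bot)$} is a derivation of the node $g$. A \emph{piece of type $(g,g')$} is obtained from a derivation of $g$ by removing one occurrence of the node $g'$ together with its subtree. We call the place of this occurrence the \emph{hole}.

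The types that have a piece without leaves can be found bottom-up. Call a wire $b$ \emph{null} if $(c(b),\bot)$ is such a type. Then $(g,\bot)$ is such a type exactly if $g$ is a gate whose null wires span $M_g$. Further, $(g,g')$ is such a type exactly if $g=g'$, or if $g$ has a non-loop wire $a$ such that $(c(a),g')$ is such a type and the other null wires of $g$ span $M_g/a$.

We construct nodes $X_i(g,g')$ for all types, including $g'=\bot$. Let $X_0(g,g')$ be the constant $0$ if the type has a piece without leaves, and an input labeled $\ast$ otherwise. Given level $i$, define two kinds of auxiliary nodes.
\begin{itemize}
\item For a gate $z$, the gate $Y_i(z)$ has matroid $M_z$, and its wire $b$ leads to $X_i(c(b),\bot)$. For an input $z$, let $Y_i(z)=z$.
\item For a gate $z$ and a non-loop wire $a$ of $z$, the gate $Y_i(z,a)$ is defined in the same way with the matroid $M_z/a$.
\end{itemize}
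Then set, for $g'\ne\bot$,
\begin{align*}
X_{i+1}(g,\bot)&=\min\Big\{X_i(g,\bot),\ \min_z\big(X_i(g,z)+Y_i(z)\big)\Big\},\\
X_{i+1}(g,g')&=\min\Big\{X_i(g,g'),\ \min_{z,a}\big(X_i(g,z)+Y_i(z,a)+X_i(c(a),g')\big)\Big\}.
\end{align*}
Each level adds constant depth, and each gate has $O(s)$ wires. The bases of $M_z/a$ are the bases of $M_z$ that contain $a$, with $a$ removed. Hence each sum glues pieces into a piece. By induction, every derivation of $X_i(g,g')$ that avoids $\ast$ has the same multiset of labels as a piece of type $(g,g')$.

Conversely, say that a piece is \emph{represented at level $i$} if a derivation of the corresponding node $X_i$ has its multiset of labels. It is then also represented at all higher levels. We show that every piece with fewer than $2^j$ leaves is represented at level $2j$. This holds for $j=0$. Assume it for $j$, and consider a piece with $N$ leaves, where $1\le N<2^{j+1}$.

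If the piece has no hole, let $z$ be a lowest occurrence of a node whose subtree has more than $N/2$ leaves. The part outside this subtree, and the subtree of each child of $z$, has at most $N/2<2^j$ leaves. By the first recurrence, the piece is represented at level $2j+1$.

If the piece has a hole, let $z$ be the lowest proper ancestor of the hole whose subtree has more than $N/2$ leaves. Let $a$ be its wire towards the hole. The part outside the subtree of $z$ and the part below $a$ have at most $N/2$ leaves each. The other subtrees below $z$ have no hole and at most $N$ leaves, so they are represented at level $2j+1$ by the previous paragraph. By the second recurrence, the piece is represented at level $2j+2$.

The root of $\cP'$ is $X_{2j}(r,\bot)$, where $r$ is the root of $\cP$ and $j=\lfloor\log_2K\rfloor+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K=\lceil6\alpha n/\eps\rceil$. We claim that at each time $t$ the given program has an alive derivation $D$ with at most $K$ leaves and $w(D)\le(1+\eps/3)\alpha\cdot\opt_t$.

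For $\eta>0$, let $y=w+\eta$ on $E_t$, and let $y$ be sufficiently large elsewhere. Property~(b) gives an alive derivation $D$ with
\[
w(D)+\eta|\Lambda(D)|\le\alpha(\opt_t+n\eta).
\]
If $\opt_t>0$, the claim follows with $\eta=\eps\cdot\opt_t/(3n)$. If $\opt_t=0$, choose $\eta$ such that $\alpha n\eta$ is smaller than every positive weight. Then $w(D)=0$ and $|\Lambda(D)|\le\alpha n$.

Now apply Lemma~\ref{lem:depth}. The program $\cP'$ has $h=O(\log K)$, $\log L=O(\log K\log s)$, and $\val_t\le(1+\eps/3)\alpha\cdot\opt_t$. Run the algorithm of Theorem~\ref{thm:shallow} on $\cP'$ with accuracy $\eps/3$, and output $P_t=E(D_t)$. This set is feasible by Lemma~\ref{lem:depth} and property~(a). Its weight is at most $(1+\eps/3)^2\alpha\cdot\opt_t\le(1+\eps)\alpha\cdot\opt_t$. Every element of $P_t\setminus P_{t-1}$ labels a new leaf, so the recourse bound completes the proof.
\end{proof}

\section{Paths and Steiner Problems}

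In this section $E$ is the edge set of a graph. A set is feasible if it connects a given origin to a given destination (shortest path), all given terminals (Steiner tree), or the two terminals of each given pair (Steiner forest).

\begin{theorem}\label{thm:network}
Under edge failures chosen by an oblivious adversary, there are randomized polynomial-time policies with the following competitive ratios:
\begin{enumerate}
\item $O(\log^3n)$ for shortest paths in directed or undirected graphs;
\item $O(\log^3n)$ for Steiner trees in undirected graphs;
\item $O(\log^2q\,\log^3n)$ for Steiner forests with $q\ge2$ distinct pairs in undirected graphs.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to give programs of polynomial size with $\alpha=1$, $\alpha=2$ and $\alpha=O(\log^2q)$, respectively.

For shortest paths we use the Bellman--Ford recursion, whose derivations are walks from the origin to the destination. For Steiner trees, the root carries the graphic matroid of the complete graph on the terminals. Its wire $uv$ leads to a shortest-path program for $u$ and $v$. This is the classical $2$-approximation~\cite{KMB}.

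For Steiner forests with pairs $(u_1,v_1),\dots,(u_q,v_q)$, let $g_i$ be the distance from $u_i$ to $v_i$ after identifying $u_j$ with $v_j$ for all $j<i$. The program computes $\sum_ig_i$. By induction on $i$, every derivation connects all pairs. We bound its value by the argument of Awerbuch, Azar and Bartal~\cite{AAB}.

Fix the weights, let $\opt$ be the weight of an optimal forest, and let $\lambda>0$ be such that $I=\{i\mid g_i\ge\lambda\}$ is nonempty. Put $r=\lambda/(4\log_2(2q)+5)$. Among the terminals of the pairs in $I$, choose a maximal set $Z$ of \emph{centers} with pairwise distances larger than $r$. The optimal forest contains a path of length at least $\lambda$ starting at each center. The initial segments of length $r/2$ of these paths are disjoint, so $|Z|\le2\,\opt/r$.

Assign each of these terminals to a center within distance $r$. The pairs in $I$ then form a multigraph on $Z$. If $|I|\ge2|Z|$, this multigraph has a cycle with $m\le2\log_2(2q)+2$ edges. The largest index $i$ on this cycle satisfies $g_i\le2mr<\lambda$, because the other pairs on the cycle are identified when $g_i$ is computed. This contradicts $i\in I$. Hence $|I|<2|Z|=O(\log q)\cdot\opt/\lambda$.

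It follows that the $j$-th largest of the values $g_i$ is $O(\log q)\cdot\opt/j$. Summing over $j$ gives $\alpha=O(\log^2q)$.
\end{proof}

Theorem~\ref{thm:main} likewise gives ratio $O(\log^3n)$ whenever the standard dynamic program has polynomial size and uses only minima and sums. Examples are minimum-weight dominating sets in graphs of bounded treewidth, covering knapsack with polynomially bounded integer sizes, and shortest paths with polynomially bounded integer delays and a delay limit.

\section{Lower Bounds for Upward-Closed Problems}

We begin with the example from the introduction.

\begin{proposition}\label{prop:simple}
For shortest paths, every deterministic policy has ratio $\Omega(n)$, and every randomized policy has ratio $\Omega(\log n)$.
\end{proposition}

\begin{proof}
Take $N$ internally disjoint paths, each with one edge of weight $1$ and one of weight $0$. We delete $N-1$ of the edges of weight $0$ one at a time, so the optimum remains $1$. Against a deterministic policy, always choose a path that the policy holds. It ends with weight $N$.

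Against a randomized policy, use a uniformly random order. When $j\ge2$ paths remain, the policy holds the next path to fail with probability at least $1/j$. It keeps the edge of weight $1$ of every such path, and it must also hold the last path. Its expected final weight is at least $\sum_{j=1}^N1/j$.
\end{proof}

Next we show that the size of the program matters. We use the graphs of low-degree polynomials, a set system known from monotone circuit complexity~\cite{Andreev}.

\begin{theorem}\label{thm:codes}
Let $q\ge17$ be a prime and let $1\le d\le\sqrt q$ be an integer. There is an upward-closed family on $n=q^2$ elements with a $1$-approximate program of size $O(q^{d+1})$ for which, with unit weights, every randomized policy has ratio $\Omega(d)$. For $d=\lfloor\sqrt q\rfloor$, this is $\Omega(n^{1/4})$.
\end{theorem}

\begin{proof}
Let $E=\mathbb{F}_q\times\mathbb{F}_q$. A set is feasible if it contains the graph of a polynomial of degree less than $d$. The program is a minimum over $q^d$ sums.

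Choose such a polynomial $f$ uniformly at random. At time $t=1,\dots,d$, delete all $(t,z)$ with $z\ne f(t)$. The optimum remains $q$. Let $f_t$ be the first polynomial, in a fixed order, whose graph lies in $S_t$. It agrees with $f$ on $1,\dots,t$.

For $t<d$, the value $f(t+1)$ is uniform and independent of $f_t$. With probability at least $1-d/q\ge3/4$, we therefore have $f_t(t+1)\ne f(t+1)$ for all $t<d$. In this event $f_0,\dots,f_d$ are distinct. Their points in the $q-d$ columns without failures all lie in $S_d$, and any two of the graphs share at most $d-1$ points. Hence
\[
|S_d|\ge(d+1)(q-d)-\binom{d+1}{2}(d-1)\ge\frac{(d+1)q}{4}.\qedhere
\]
\end{proof}

Finally, Theorem~\ref{thm:shallow} is optimal for constant $\eps$. The proof adapts the recursive construction and the escape-price argument of~\cite{BCR}. The statement concerns the recourse of a single maintained derivation. It is not a lower bound on the competitive ratio of a policy, which may reuse elements that it bought earlier.

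\begin{theorem}\label{thm:tight}
For all integers $\lambda,i\ge1$, there is a $(\min,+)$ program with unit weights, depth $h=2i$ and $\log L=\Theta(\lambda i)$ with the following property. For every randomized online algorithm that maintains an alive derivation, some failure sequence causes expected recourse $\Omega(\lambda i^2)\cdot\val_T=\Omega(h(h+\log L))\cdot\val_T$.
\end{theorem}

\begin{proof}
Let $\beta=\inf_{i\ge0}\Pr[\mathrm{Bin}((i+1)^2,1/2)\le i^2/2]$. Each term is positive, and by the central limit theorem so is their limit. Hence $0<\beta\le1/2$. Put $N=\lceil4\beta^{-\lambda}\rceil$.

Let $G_0$ be a single arc. Let $G_{i+1}$ consist of $N$ parallel \emph{branches}, each formed by two copies of $G_i$ in series. Every source--sink path in $G_i$ has $2^i$ arcs. These paths are the derivations of a program with depth $2i$ and $(2N)^i$ leaves.

We define random \emph{rounds} of deletions. A round of $G_0$ deletes its arc, if it is still present. A round of $G_{i+1}$ visits the branches in order and selects each independently with probability $1/2$. In a selected branch it runs two rounds in the first copy and then two rounds in the second copy. All rounds use fresh randomness.

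\emph{Claim 1: With probability at least $1/2$, a path of $G_i$ survives $\lambda i^2$ rounds.}
This is clear for $i=0$. Split $\lambda(i+1)^2$ rounds of $G_{i+1}$ into $\lambda$ blocks of equal length. With probability at least $\beta^\lambda$, a given branch is selected at most $i^2/2$ times in every block. Each of its copies then receives at most $\lambda i^2$ rounds. Independently, both copies would survive that many rounds with probability at least $1/4$. The branches are independent, so one survives with probability at least $1-(1-\beta^\lambda/4)^N\ge1/2$.

Now consider a player who holds a surviving path of $G_i$ and pays $1$ for every arc that enters it. The player may \emph{quit} at any moment for a price of $2^i$, and must do so if no path is left.

\emph{Claim 2: From any state with a surviving path, one round costs at least $2^i/4$ in expectation.}
For $i=0$ the player must quit. In $G_{i+1}$, leaving the current branch costs as much as quitting, so we may assume that the player never leaves it. Condition on this branch being selected, so that four subrounds take place in it.

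If the player quits, we split the price $2^{i+1}$. We charge $2^i$ to the subround in progress, if any, and $2^i/4$ to each subround that has not started. A subround that starts after the player has quit is thus charged $2^i/4$. A subround that starts earlier has expected charge at least $2^i/4$ by induction, counting the arcs that enter in its copy. The expected total is at least $2^i$. The branch is selected with probability $1/2$, which proves the claim.

Run $\lambda i^2$ rounds of $G_i$, stopping just before a deletion that would destroy the last path. Then $\val_T=2^i$. An online algorithm defines a player who quits only at that deletion. By the two claims, this player pays at least $\lambda i^22^i/8$ in expectation, of which at most $2^i$ is for quitting. The recourse includes a further $2^i$ for the initial path, so its expectation is at least $\lambda i^22^i/8$. Averaging gives a fixed failure sequence with this property.
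\end{proof}

\section{Downward-Closed Problems}

We now turn to the class of problems considered in~\cite{HMMP}.

\problem{Packing with Commitment}{A downward-closed family $\cF\subseteq2^E$, weights $w$, and an oracle that returns an $\alpha$-approximate maximum-weight member of $\cF$ for any nonnegative weights.}{Maintain a feasible set of large weight under a failure sequence, keeping every selected element until it fails.}

Here old commitments do harm by blocking other elements. For stable sets in a balanced complete bipartite graph with unit weights, an adversary can keep one vertex chosen by a deterministic policy and delete the rest of its side. This forces ratio $n/2$.

\begin{theorem}\label{thm:packing}
Against an oblivious adversary, \textsc{Packing with Commitment} has a randomized $O(\alpha\log^2n)$-competitive policy and a randomized one-for-one $O(\alpha^2\log^2n)$-competitive policy. For rational weights, both run in polynomial time.
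\end{theorem}

\subsection{Planning in Epochs}

We ignore elements of weight zero and elements that lie in no feasible set. We may assume that $\alpha$ is an integer and that $\alpha\le n$, since a heaviest element is an $n$-approximation. The oracle can be restricted to a subset by setting the other weights to zero and discarding those elements from its output. Let $b=\lceil\log_2n\rceil$.

A \emph{planner}, which does not depend on the selected solution, divides time into epochs. For each epoch it provides a list of solutions that are good on average. We will show that all elements of a list fail within $O(\log^2n)$ epochs, so a policy that acts only rarely is never blocked.

The planner uses the capacity doubling of~\cite{BPS}. It works in \emph{phases}, each with a target $\tau$, starting with $\tau=w(E)$. At the start of a phase every element gets capacity $u_e=1$. Write $\hat w(e)=\min\{w(e),\tau\}$.

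An \emph{attempt} builds a list of sets, starting from the empty list. An element $e$ is \emph{saturated} if it lies in $u_e$ sets of the list. While the list has fewer than $n$ sets, call the oracle on the surviving unsaturated elements of weight at least $\tau/n$.
\begin{itemize}
\item If the output has weight at least $\tau$, append an inclusion-minimal subset $A$ with $w(A)\ge\tau$. Minimality gives $\tau\le\hat w(A)\le2\tau$.
\item Otherwise, double the capacity of every saturated element and end the attempt as \emph{unsuccessful}.
\end{itemize}
After $2b$ unsuccessful attempts in a phase, the planner halves $\tau$ and starts a new phase. A completed list opens an \emph{epoch}, which lasts as long as
\begin{equation}\label{eq:epoch}
\frac1n\sum_{A\text{ in the list}}\hat w(A\cap E_t)\ge\frac\tau2 .
\end{equation}
Whenever no epoch is open and $E_t\ne\emptyset$, the planner makes attempts until one succeeds. All of this happens before the next failure.

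\begin{lemma}\label{lem:planner}
Let $K=10b(2b+5)$.
\begin{enumerate}
\item In a phase with target $\tau$, we have $\opt_t\le8\alpha\tau$.
\item A phase contains at most $10b$ epochs.
\item When epoch $j+K$ opens, all elements in the list of epoch $j$ have failed.
\end{enumerate}
\end{lemma}

\begin{proof}
The first statement holds in the first phase. It remains to show that $\opt_t\le4\alpha\tau$ when a phase with target $\tau$ ends. Suppose that a surviving feasible set $X$ then has $w(X)>4\alpha\tau$. In each unsuccessful attempt of the phase, the unsaturated elements of $X$ weigh less than $\alpha\tau+\tau<w(X)/2$. The elements of $X$ whose capacity is doubled therefore weigh more than $w(X)/2$. Over $2b$ attempts, this sums to more than $b\cdot w(X)$. But a capacity is doubled only while it is smaller than $n$, and hence at most $b$ times. This is a contradiction.

For the second statement, consider $\sum_{e\in E}\hat w(e)u_e$. It starts at no more than $n\tau$. An unsuccessful attempt raises it by at most the total $\hat w$-weight of its list, which is at most $2n\tau$. So it never exceeds $(4b+1)n\tau$. By~\eqref{eq:epoch}, the elements that fail during a finished epoch account for more than $n\tau/2$ of this sum. These sets of elements are disjoint for different epochs. Thus at most $8b+1$ epochs finish, and the phase has at most $8b+2\le10b$ epochs.

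Consequently, the target is halved at least $2b+4$ times between epochs $j$ and $j+K$. If $\tau$ is the target of epoch $j$, then at the opening of epoch $j+K$ we have $\opt_t\le8\alpha\tau/(16n^2)<\tau/n$. Every element in the list of epoch $j$ is feasible by itself and weighs at least $\tau/n$. It has therefore failed.
\end{proof}

The first statement also shows that there are at most $\log_2(w(E)/\min_ew(e))+O(\log n)$ phases. Hence the planner runs in polynomial time.

\subsection{The Policies}

\begin{proof}[Proof of Theorem~\ref{thm:packing}]
Choose a residue modulo $K$ uniformly at random, and call the epochs with this residue \emph{active}. When an active epoch opens, draw a set $A$ uniformly from its list and select it. Add nothing at other times. By Lemma~\ref{lem:planner}, all previously selected elements have failed when $A$ is drawn, so the policy is feasible. By~\eqref{eq:epoch} and Lemma~\ref{lem:planner},
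\[
\Ex[w(S_t)]\ge\frac{\tau}{2K}\ge\frac{\opt_t}{16\alpha K}.
\]
This proves the first bound.

For the one-for-one policy, let $k_t=|E\setminus E_t|$. We run each of the following two policies with probability $1/2$.

\emph{The dynamic policy} draws the sets $A$ as above. In addition it chooses a uniform residue $z$ modulo $16\alpha$. Write $A=\{a_1,a_2,\dots\}$ in order of nonincreasing weight. At time $t$ of an active epoch, it holds the surviving elements $a_i$ with $i\le4\alpha k_t$ and $i\equiv z\pmod{16\alpha}$. It adds nothing in other epochs.

This policy has added at most $\lceil k_t/4\rceil\le k_t$ elements of the most recently drawn set. If that set is the first one, the policy is within its budget. Otherwise $k_t\ge K$, and there are at most $k_t/K$ earlier sets, because every finished epoch contains a failure. These earlier sets are disjoint and have failed entirely. From an earlier set $A'$, at most $|A'|/16+1$ elements were added. The total number of additions is thus at most
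\[
\frac{k_t}4+1+\frac{k_t}{16}+\frac{k_t}K\le k_t .
\]

\emph{The static policy} chooses $j\in\{0,\dots,\lfloor\log_2n\rfloor\}$ uniformly. For each occurring weight $\theta$, it calls the oracle with unit weights on $\{e\in E\mid w(e)\ge\theta\}$. At time $0$ it selects the output for the largest $\theta$ whose output has at least $2^j/\alpha$ elements, or the empty set if there is none. It never adds an element later.

Fix a time $t$, and consider the current list and target $\tau$. Suppose first that every set in the list satisfies $\sum_{i>4\alpha k_t}w(a_i)\le\tau/4$. By~\eqref{eq:epoch}, the dynamic policy then has expected weight at least $\tau/(64\alpha K)$.

Otherwise, some set in the list has an index $i>4\alpha k_t$ with $i\cdot w(a_i)\ge\tau/(4H_n)$, where $H_n$ is the harmonic number. With probability at least $1/(b+1)$, the static policy chooses $j$ with $2^j\le i<2^{j+1}$. Since $\{a_1,\dots,a_i\}$ is feasible, it then selects more than $i/(2\alpha)$ elements of weight at least $w(a_i)$. Fewer than $i/(4\alpha)$ of them have failed. Its weight is therefore at least $\tau/(16\alpha H_n)$.

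In both cases the expected weight is $\Omega(\tau/(\alpha\log^2n))$. Since $\opt_t\le8\alpha\tau$, the second bound follows.
\end{proof}

\subsection{A Matching Lower Bound}

\begin{theorem}\label{thm:packing-lower}
For stable sets in complete multipartite graphs with unit weights, every randomized policy has ratio $\Omega(\log^2n)$, even if the number of additions is unrestricted.
\end{theorem}

\begin{proof}
Fix an integer $J\ge1$. For each class $j\in\{1,\dots,J\}$, create $4^J$ groups of $2^{J+j}$ elements. A set is feasible if it lies within one group. Note that $\log n=\Theta(J)$. To \emph{destroy} a group means to delete all its elements except a uniformly random one, which never fails.

The failure sequence consists of periods $j=J,J-1,\dots,1$, each with $J$ stages. At the end of a stage of period $j$, each intact group of class $i\le j$ is destroyed independently with probability $2^{i-j-1}$. At the end of the last stage of period $j$, all remaining groups of class $j$ are destroyed as well.

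In any stage of period $j$, a given group of class $j$ is intact with probability at least
\[
\prod_{d\ge1}(1-2^{-d})^J\ge4^{-J}.
\]
Hence some such group is intact with probability at least $1/2$, and the expected optimum is at least $2^{J+j}/2$.

For a stage $\sigma$ of period $j$, let $Y_\sigma$ be the number of selected elements in intact groups, divided by $2^{J+j}$. Suppose that the policy holds a subset $S$ of an intact group of class $i$. With probability at least
\[
2^{i-j-1}\cdot\frac{|S|}{2^{J+i}}=\frac{Y_\sigma}2,
\]
this group is destroyed at the end of the stage and its survivor lies in $S$. The policy can then never select another element. This happens at most once, so $\sum_\sigma\Ex[Y_\sigma]\le2$.

Some stage therefore has $\Ex[Y_\sigma]\le2/J^2$. If it belongs to period $j$, the expected weight of the policy in this stage is at most $1+2^{J+j}\cdot2/J^2$. Comparing with the expected optimum gives ratio $\Omega(J^2)$.
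\end{proof}

\section{Conclusion and Future Research}

Against an oblivious adversary, commitment through an entire sequence of failures costs a polylogarithmic factor for all downward-closed problems, and for all upward-closed problems with exact matroid programs of polynomial size. For the first class we determined the worst-case factor up to a constant. Our results concern competitive ratios, and they do not determine the exact complexity of the two-stage problems of~\cite{HMMP}.

For shortest paths and Steiner trees, a gap remains between $\Omega(\log n)$ and $O(\log^3n)$. Theorem~\ref{thm:tight} suggests that an improvement has to use properties of the particular program, or the fact that a policy may reuse old elements. It is also open whether every upward-closed problem with a polynomial-time nominal algorithm has a polylogarithmic ratio. Minimum-weight bipartite perfect matchings and arborescences are natural first cases.

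\end{document}
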